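\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Relative Error Embeddings of the\\ Gaussian Kernel Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many Euclidean dimensions are needed to preserve the Gaussian kernel distance, with relative error $\eps$, on a ball of diameter $\M$ in $\R^d$? Random Fourier features use $O((d/\eps^2)\log(2+\M))$, and for large $\M$ the known lower bound is smaller by a factor $\log(1/\eps)$. For fixed $d$ we determine the answer up to a constant factor for every $\M$ from $1$ to any fixed power of $1/\eps$. Once $\M\ge\eps^{-2/d}$ it is $\Theta(1/\eps^2)$. It is attained by deterministic Fourier features built from character sums, while random features need $\log(1/\eps)$ times more. As $\M\to\infty$, we show that the remaining gap is equivalent to the classical problem of packing nearly orthogonal vectors. In high dimensions the situation reverses: for $d\ge1/\eps^2$ and constant $\M$, every choice of frequencies and weights needs $\Omega(d/\eps^2)$ features, so random ones are optimal among Fourier features.
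\end{abstract}

\section{Introduction}

Kernel methods analyze data in $\R^d$ by running a linear algorithm in a Hilbert space. Consider the Gaussian kernel $K(x,y)=e^{-\|x-y\|^2/2}$, with lengths measured in units of the bandwidth. It has a lifting $\phi$ with $K(x,y)=\ip{\phi(x)}{\phi(y)}$, and the geometry seen by the algorithm is that of the \emph{kernel distance}
\[
D_K(x,y)=\|\phi(x)-\phi(y)\|=\sqrt{2-2K(x,y)}.
\]
The lifting is infinite dimensional, and accessing it through a Gram matrix takes time quadratic in the number of points. So one looks for a finite dimensional substitute that can be fixed before the data arrive.

Let $B\subset\R^d$ be the ball of diameter $\M\ge1$ centered at the origin. Call $h:B\to\R^m$ an \emph{$\eps$-embedding} if
\[
(1-\eps)D_K(x,y)^2\le\|h(x)-h(y)\|^2\le(1+\eps)D_K(x,y)^2\qquad\text{for all }x,y\in B.
\]
A \emph{Fourier map} with frequencies $\omega_1,\dots,\omega_t\in\R^d$ and weights $p_1,\dots,p_t>0$ is the map
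\[
h(x)=\big(\sqrt{p_j}\cos\ip{\omega_j}{x},\ \sqrt{p_j}\sin\ip{\omega_j}{x}\big)_{j=1}^t\in\R^{2t}.
\]
We write $m^*=m^*(d,\M,\eps)$ for the least dimension of any $\eps$-embedding, and $t^*=t^*(d,\M,\eps)$ for the least number of frequencies of a Fourier map that is one. Thus $m^*\le2t^*$. Throughout, $L=\ln(1/\eps)$.

\subsection{Known Bounds for Gaussian Kernel Embeddings}

The random Fourier features of Rahimi and Recht~\cite{RR} take independent $\omega_j\sim\mathcal N(0,I)$ and $p_j=1/t$. Their additive error was analyzed in~\cite{RR,SS}. Chen and Phillips~\cite{CP} showed that they also give relative error, and Cheng et al.~\cite{CJWW} studied other kernels. For the ball, the following bounds are known.
\begin{itemize}
\item With probability $1-\delta$, $O(\frac{d}{\eps^2}\log\frac{d\M}{\eps\delta})$ random frequencies give an $\eps$-embedding~\cite{CP}.
\item Dutta and Dutta~\cite[Theorem 1]{DD} recently sharpened this by chaining. Their theorem covers manifolds and scale mixtures, and for the ball it gives
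\begin{equation}\label{eq:DD}
t=O\big(\eps^{-2}(d\log(2+\M)+\log(1/\delta))\big).
\end{equation}
They also prove that $\Omega(d/\eps^2)$ frequencies are needed if these are sampled independently.
\item For sufficiently large $\M$, any $\eps$-embedding into a unit sphere has dimension $\Omega(\frac{d}{\eps^2L}\log\frac{\M}{L})$~\cite{CP}. This rests on a rank bound of Alon~\cite{Alon}.
\end{itemize}
Deterministic frequencies have been obtained from Gaussian quadrature~\cite{DDR}, quasi-Monte Carlo points~\cite{ASYM} and equispaced grids~\cite{BGR}. Their guarantees have a good dependence on $\eps$, but grow at least polynomially with $\M$. For large $\M$, to our knowledge, (\ref{eq:DD}) has been the best upper bound for any map, and it exceeds the lower bound by a factor $L$.

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) closes this gap in low dimensions for all polynomial diameters. For fixed $d$ and $r$, and $1\le\M\le\eps^{-r}$, both $m^*$ and $t^*$ are within constant factors of
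\begin{equation}\label{eq:T}
T(d,\M,\eps)=
\begin{cases}
\big(L/\ln(2+L/\M^2)\big)^d & \text{if } 1\le\M<\sqrt L,\\[3pt]
\M^d\,\ln^{d/2}\!\big(2+\eps^{-2}\M^{-d}\big) & \text{if }\sqrt L\le\M<\eps^{-2/d},\\[3pt]
\eps^{-2} & \text{if }\M\ge\eps^{-2/d}.
\end{cases}
\end{equation}
So in the last range it is the lower bound of~\cite{CP} that has the correct order. The upper bound in the first range is standard quadrature, which we include for completeness.

In Section~\ref{sec:random} we show that random frequencies do need $\Omega((d/\eps^2)\log\M)$ features, so no better analysis of them can reach (\ref{eq:T}). In Section~\ref{sec:upper} we construct, for every $\M$, a deterministic Fourier map with
\[
t=O_d\left(\frac1{\eps^2}\Big(1+\frac{\log\M}{\log(1/\eps)}\Big)^2\right).
\]
For fixed $d$ this beats (\ref{eq:DD}) by an unbounded factor whenever $\M\to\infty$ and $\log\M=o(L^2)$. In Section~\ref{sec:lower} we prove the lower bounds in (\ref{eq:T}), for arbitrary maps.

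In Section~\ref{sec:codes} we treat unrestricted $\M$. There $m^*$ is bounded on both sides by the dimension needed for about $\M^d$ unit vectors with inner products $O(\eps)$.

In Section~\ref{sec:high} we let $d$ grow. We show $t^*=\Omega(\min\{d/\eps^2,d^2\})$ already for $\M=1$, which matches (\ref{eq:DD}) for constant $\M$ and $d\ge1/\eps^2$. Maps that are not Fourier maps can then save at most a factor $\eps^{-o(1)}$.

\subsection{Implications in Learning and Data Analysis}

\paragraph{Low-dimensional data.}
Spatial and temporal data have small $d$, but may span many bandwidths. Our features depend only on $d$, $\M$ and $\eps$, and have no failure probability. The same map therefore serves every data set in $B$, including one chosen after seeing the map. For instance, it preserves the kernel $k$-means cost of every partition within $1\pm\eps$, as this cost is a nonnegative combination of squared pairwise distances.

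\paragraph{Limits on designed frequencies.}
Many methods replace independent frequencies by better spread ones, such as orthogonal~\cite{ORF} or quasi-Monte Carlo~\cite{ASYM} features. Theorem~\ref{thm:high} applies to all such methods with positive weights, and its proof only uses additive error. For constant $\M$ and $d\ge1/\eps^2$, none can reduce the number of features needed for uniform error $\eps$ by more than a constant factor.

\section{Basic Bounds and Reductions}
\label{sec:basic}

Write $\Delta=x-y$, which ranges over $\|\Delta\|\le\M$, and $K(\Delta)=e^{-\|\Delta\|^2/2}$. Concavity of $1-e^{-s/2}$ gives
\begin{equation}\label{eq:linear}
\tfrac34\min\{1,\|\Delta\|^2\}\le D_K(x,y)^2\le2\min\{1,\|\Delta\|^2\}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$ in Sections~\ref{sec:upper}--\ref{sec:codes}, and are absolute elsewhere.

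For a measure or density $\mu$ let $\hat\mu(\Delta)=\int e^{i\ip\omega\Delta}d\mu(\omega)$. The standard Gaussian density $\gamma$ has $\hat\gamma=K$. We identify a Fourier map with the measure $\mu=\sum_jp_j\delta_{\omega_j}$. Relative error follows from additive error in the norm
\[
\|G\|_*=\max_{|\alpha|\le2}\ \sup_{\|\Delta\|\le\M}|\partial^\alpha G(\Delta)|.
\]

\begin{lemma}\label{lem:C2}
If $\|\hat\mu-K\|_*\le\eps/(6d)$, then the Fourier map $h$ of $\mu$ is an $\eps$-embedding.
\end{lemma}
\begin{proof}
Let $G=\operatorname{Re}\hat\mu-K$. Then $\|h(x)-h(y)\|^2-D_K(x,y)^2=2(G(0)-G(\Delta))$. As $G$ is even, $\nabla G(0)=0$. Hence $|G(0)-G(\Delta)|\le\min\{2,d\|\Delta\|^2/2\}\,\|G\|_*$, and (\ref{eq:linear}) completes the proof.
\end{proof}

For lower bounds, we associate with any $\eps$-embedding $h:B\to\R^m$ the symmetric kernel $K_h(x,y)=1-\frac12\|h(x)-h(y)\|^2$. Expanding the square shows that on every finite set of points
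\begin{equation}\label{eq:Kh}
\operatorname{rank}K_h\le m+2,\qquad K_h(x,x)=1,\qquad|K_h(x,y)-K(x,y)|\le\eps.
\end{equation}

\paragraph{Roadmap.}
With $t$ random frequencies the error at one $\Delta$ is about $1/\sqrt t$. The ball contains about $\M^d$ weakly dependent locations, and the worst of them costs a further factor $\sqrt{d\log\M}$. Character sums avoid this loss, because they are $O(\sqrt t)$ at polynomially many locations at once. They imitate the uniform measure on a torus, so we will cut $\gamma$ into pieces of unit size and treat each piece as periodic.

\section{Lower Bounds for Random Frequencies}
\label{sec:random}

We use Sudakov minoration for random signs~\cite[Section 6.4]{Tal}: if $z_1,\dots,z_N\in[-1,1]^t$ have mutual Euclidean distances at least $a$, and $\xi$ is uniform in $\{\pm1\}^t$, then $\E\max_l\ip\xi{z_l}\ge c\min\{a\sqrt{\ln N},a^2\}$.

\begin{theorem}\label{thm:random}
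Let $\eps\le1/2$, and let $W=d\ln(4\M)$ exceed a sufficiently large absolute constant. If $t$ random Fourier frequencies give an $\eps$-embedding with probability at least $1/2$, then $t\ge cW/\eps^2$.
\end{theorem}
\begin{proof}
The ball $B$ contains at least $e^W$ points at mutual distances at least $1/8$. When the map is an $\eps$-embedding, their images are unit vectors in $\R^{2t}$ at mutual distances at least $1/16$. Comparing volumes gives $e^W\le33^{2t}$, so $t\ge W/7$.

Take a maximal subset $S$ of $\{\|\Delta\|\le\M\}$ such that $\|\Delta\pm\Delta'\|\ge1/8$ for distinct $\Delta,\Delta'\in S$. Then $S\cup-S$ is a $\frac18$-cover, so $|S|\ge(8\M)^d/2\ge e^W$. Put $f_\Delta(\omega)=\cos\ip\omega\Delta$. We have
\[
(f_\Delta-f_{\Delta'})^2=(1-f_{\Delta-\Delta'})(1-f_{\Delta+\Delta'}),\qquad
\E[f_uf_v]=K(u)K(v)\cosh\ip uv\ge K(u)K(v).
\]
Hence $\E(f_\Delta-f_{\Delta'})^2\ge(1-e^{-1/128})^2$ for distinct $\Delta,\Delta'\in S$. Keep only $\lceil e^{c_1W}\rceil$ elements of $S$, for a small constant $c_1$. Since $t\ge W/7$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, the vectors $(f_\Delta(\omega_j))_{j\le t}$ have mutual distances at least $c\sqrt t$.

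Let $Z=\max_{\Delta\in S}|\frac1t\sum_jf_\Delta(\omega_j)-K(\Delta)|$. Minoration and the standard desymmetrization inequality give
\[
c\sqrt{tW}\le\E\max_{\Delta\in S}\Big|\sum_j\xi_jf_\Delta(\omega_j)\Big|\le2t\,\E Z+\sqrt t.
\]
By McDiarmid's inequality, $Z\ge\E Z-2/\sqrt t$ with probability at least $1-e^{-2}$. By assumption, $Z\le\eps$ with probability at least $1/2$. These events intersect, and $W$ is large, so $\eps\ge c\sqrt{W/t}$.
\end{proof}

\section{Relative Error Bounds for Low Dimensions from Character Sums}
\label{sec:upper}

\paragraph{Thin sets on the torus.}
For a finite multiset $U\subset[0,1)^d$ and $n\in\Z^d$, let $\hat U(n)=\frac1{|U|}\sum_{u\in U}e^{2\pi i\ip nu}$. We use a theorem of Katz~\cite[Theorem 1]{Katz}: if $\F_{q^k}=\F_q(g)$ with $k\ge2$, and $\chi$ is a nontrivial multiplicative character of $\F_{q^k}$, then
\begin{equation}\label{eq:katz}
\Big|\sum_{a\in\F_q}\chi(g+a)\Big|\le(k-1)\sqrt q.
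\end{equation}
For $d=1$ the next construction is the one used by Chung~\cite{Chung} for expander graphs and by Andersson~\cite{And} for Tur\'an's power sum problem.

\begin{lemma}\label{lem:thin}
Let $H\ge1$ be an integer, $\beta\in(0,1]$, and $\kappa=1+d\ln(2H+1)/\ln(2/\beta)$. There is a multiset $U$ with $|U|\le8\kappa^2/\beta^2$ such that $|\hat U(n)|\le\beta$ whenever $0<\|n\|_\infty\le H$.
\end{lemma}
\begin{proof}
Take a prime $q\in[4\kappa^2/\beta^2,8\kappa^2/\beta^2]$. Let $b=2H+1$, and let $k\ge2$ be least with $q^k>b^d$. Since $q^\kappa>(2/\beta)^{\kappa-1}=b^d$, we have $k\le\lceil\kappa\rceil$. Let $g$ generate the group $\F_{q^k}^*$. For $a\in\F_q$ write $g+a=g^{s_a}$, and let $U$ consist of the $q$ points
\[
u_a=\frac{s_a}{q^k-1}\,(1,b,\dots,b^{d-1})\bmod1.
\]
If $0<\|n\|_\infty\le H$, then the integer $\nu=\sum_jn_jb^{j-1}$ satisfies $0<|\nu|<b^d\le q^k-1$. So $\chi(g^s)=e^{2\pi i\nu s/(q^k-1)}$ is a nontrivial character, and $\hat U(n)=\frac1q\sum_a\chi(g+a)$. By (\ref{eq:katz}), $|\hat U(n)|\le\kappa/\sqrt q\le\beta$.
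\end{proof}

\paragraph{Frequency bands.}
Fix $\psi\ge0$, supported in $(-1,1)^d$, with $\sqrt\psi$ smooth and $\sum_{\ell\in\Z^d}\psi(\cdot-\ell)=1$. Define the \emph{bands} $\gamma_\ell=\gamma\,\psi(\cdot-\ell)$, so that $K=\sum_\ell\hat\gamma_\ell$, and let $w_\ell=e^{-\|\ell\|^2/4}$. For $|\alpha|\le2$, all derivatives of $\omega^\alpha\gamma_\ell(\omega)$ of order at most $d+1$ are bounded by $Cw_\ell$. Integration by parts gives
\begin{equation}\label{eq:decay}
|\partial^\alpha\hat\gamma_\ell(z)|\le Cw_\ell(1+\|z\|)^{-d-1}\qquad(z\in\R^d,\ |\alpha|\le2).
\end{equation}
We discretize a band on the periodic set $U+\Z^d$:
\[
\mu_{\ell,U}=\frac1{|U|}\sum_{u\in U}\sum_{z\in\Z^d}\gamma_\ell(u+z)\,\delta_{u+z}.
\]
This is a nonnegative measure with at most $2^d|U|$ atoms. Let $U_0$ be the grid $\{0,\frac1N,\dots,\frac{N-1}N\}^d$ with $N=\lceil\M\rceil$.

\begin{lemma}\label{lem:band}
If $H\ge\M$ and $|\hat U(n)|\le\beta$ for $0<\|n\|_\infty\le H$, then $\|\hat\mu_{\ell,U}-\hat\gamma_\ell\|_*\le Cw_\ell(\beta+1/H)$. For the grid, $\|\hat\mu_{\ell,U_0}-\hat\gamma_\ell\|_*\le Cw_\ell\M^{-d-1}$.
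\end{lemma}
\begin{proof}
Poisson summation, applied to $\omega\mapsto\gamma_\ell(\omega)e^{i\ip\omega\Delta}$, gives
\begin{equation}\label{eq:poisson}
\hat\mu_{\ell,U}(\Delta)-\hat\gamma_\ell(\Delta)=\sum_{n\ne0}\hat U(n)\,\hat\gamma_\ell(\Delta-2\pi n).
\end{equation}
By (\ref{eq:decay}) we may differentiate twice term by term. The sum $\sum_n(1+\|\Delta-2\pi n\|)^{-d-1}$ is bounded uniformly in $\Delta$, so the terms with $\|n\|_\infty\le H$ contribute at most $Cw_\ell\beta$. If $\|n\|\ge\M$, then $\|\Delta-2\pi n\|\ge5\|n\|$. So the other terms contribute at most $Cw_\ell\sum_{\|n\|_\infty>H}\|n\|^{-d-1}\le Cw_\ell/H$. Finally, $\hat U_0$ is the indicator of $N\Z^d$, and the sum of $\|n\|^{-d-1}$ over nonzero $n\in N\Z^d$ is $CN^{-d-1}$.
\end{proof}

\paragraph{Sharing the error among bands.}
About $L^{d/2}$ bands have mass above $\eps$, and treating them all alike would bring back a logarithmic factor. We allow lighter bands a larger bias. A similar allocation of nodes to shifted cubes is used for Gaussian integration by D\~ung and Nguyen~\cite{DN}.

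\begin{lemma}\label{lem:tail}
Let $\theta\in(0,1/2)$, $R\ge0$ and $\Lambda=1+\ln\M/\ln(1/\theta)$. There is a nonnegative measure $\mu$, supported on at most $C\Lambda^2\theta^{-2}e^{-R^2/8}$ points, with $\|\hat\mu-\sum_{\|\ell\|\ge R}\hat\gamma_\ell\|_*\le C\theta$.
\end{lemma}
\begin{proof}
Set $H=\lceil\M/\theta\rceil$ and $\beta_\ell=\theta e^{\|\ell\|^2/8}$. For the finitely many $\ell$ with $\|\ell\|\ge R$ and $\beta_\ell\le1$, take $U_\ell$ from Lemma~\ref{lem:thin} with parameters $H,\beta_\ell$. Let $\mu$ be the sum of these $\mu_{\ell,U_\ell}$.

By Lemma~\ref{lem:band}, each such band has error at most $Cw_\ell\beta_\ell$. By (\ref{eq:decay}), the same bound holds for an omitted band, where $\beta_\ell>1$. The total error is at most $C\theta\sum_\ell e^{-\|\ell\|^2/8}\le C\theta$.

To count atoms, note that $\ln(2H+1)\le C\Lambda\ln(1/\theta)$. Also, if $\beta_\ell\le1$, then
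\[
\ln(1/\theta)=\ln(1/\beta_\ell)+\|\ell\|^2/8\le(1+\|\ell\|^2)\ln(2/\beta_\ell).
\]
So the value of $\kappa$ for band $\ell$ is at most $C\Lambda(1+\|\ell\|^2)$, and the number of atoms is at most
\[
C\Lambda^2\theta^{-2}\sum_{\|\ell\|\ge R}(1+\|\ell\|^2)^2e^{-\|\ell\|^2/4}\le C\Lambda^2\theta^{-2}e^{-R^2/8}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:explicit}
For all $\M\ge1$ and $\eps\in(0,1/2)$, there is a deterministic Fourier map that is an $\eps$-embedding and has $O_d\big(\eps^{-2}(1+\ln\M/\ln(1/\eps))^2\big)$ frequencies.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $R=0$ and $\theta=c\eps$, and then Lemma~\ref{lem:C2}.
\end{proof}

The frequencies are rational. Each field used has at most $\max\{q^2,q(2H+1)^d\}$ elements, so for fixed $d$ exhaustive search lists them in time polynomial in $\M/\eps$.

\paragraph{Smaller diameters.}
When $\M^d<\eps^{-2}$, the heavy bands are cheaper to sample on the full grid. We then keep the thin sets for the light bands only.

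\begin{lemma}\label{lem:small}
If $\eps\le\eps_0(d)$ and $1\le\M<\eps^{-2/d}$, then $t^*\le C\,T(d,\M,\eps)$.
\end{lemma}
\begin{proof}
\textbf{Case $\M\ge\sqrt L$:} Let $Y=\eps^{-2}\M^{-d}$ and $R^2=8\ln(2+Y)$. For the bands with $\|\ell\|\ge R$, use Lemma~\ref{lem:tail} with $\theta=c\eps$. Here $\Lambda\le3$, so we get error at most $\eps/(12d)$ with at most $C\eps^{-2}/Y=C\M^d$ atoms. For the bands with $\|\ell\|<R$, use $\mu_{\ell,U_0}$. These have at most $CR^d\M^d\le CT$ atoms in total.

Their error is $\sum_\ell e_\ell-\sum_{\|\ell\|\ge R}e_\ell$, where $e_\ell=\hat\mu_{\ell,U_0}-\hat\gamma_\ell$. By (\ref{eq:poisson}),
\[
\sum_\ell e_\ell(\Delta)=\sum_{0\ne n\in N\Z^d}K(\Delta-2\pi n).
\]
Since $|\partial^\alpha K(z)|\le Ce^{-\|z\|^2/4}$ and $\|\Delta-2\pi n\|\ge5\|n\|$, this has norm at most $Ce^{-6\M^2}\le C\eps^6$. By Lemma~\ref{lem:band}, $\sum_{\|\ell\|\ge R}\|e_\ell\|_*\le Ce^{-R^2/8}\M^{-d-1}\le C\eps^2$. So Lemma~\ref{lem:C2} applies when $\eps$ is small.

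\smallskip\noindent
\textbf{Case $\M<\sqrt L$:} Following~\cite{DDR}, take the product Gauss--Hermite rule with $k+1$ nodes per axis. Its weights are positive, and it integrates polynomials of degree $2k$ exactly against $\gamma$. Now $1-\cos z$ differs from a polynomial of degree below $2k$ by at most $z^{2k}/(2k)!$. The error in the squared distance is therefore at most
\[
\frac{4}{(2k)!}\int\ip\omega\Delta^{2k}\gamma(\omega)\,d\omega=\frac{4\|\Delta\|^{2k}}{2^kk!}\le6\Big(\frac{e\M^2}{2k}\Big)^kD_K(x,y)^2.
\]
Let $X=L/\M^2\ge1$ and $k=\lceil C_1L/\ln(2+X)\rceil$, for a large constant $C_1$. Then $2k/(e\M^2)\ge\sqrt{2+X}$, so the relative error is at most $6e^{-C_1L/2}\le\eps$. There are $(k+1)^d\le CT$ frequencies.
\end{proof}

\section{Matching Lower Bounds for Low Dimensions}
\label{sec:lower}

Chen and Phillips~\cite{CP} use points so far apart that their Gram matrix is close to the identity. To be tight in all three ranges we need denser points. The trace argument behind Alon's bound~\cite{Alon} extends to them, because it only needs a bound on the least eigenvalue.

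\begin{lemma}\label{lem:trace}
If $n$ points of $B$ have Gram matrix $G=(K(x_i,x_j))\succeq\lambda I$ with $\lambda>0$, then $m^*+2\ge\min\{n/2,\ \lambda^2/(4\eps^2)\}$.
\end{lemma}
\begin{proof}
Let $h$ attain $m^*$, put $k=m^*+2$, and suppose $k\le n/2$. By (\ref{eq:Kh}), the matrix $A=K_h-G$ has trace $0$ and entries bounded by $\eps$. On the null space of $K_h$ we have $v^TAv\le-\lambda\|v\|^2$. So the $n-k$ smallest eigenvalues of $A$ are at most $-\lambda$, and the other $k$ sum to at least $n\lambda/2$. By Cauchy--Schwarz, $\eps^2n^2\ge\|A\|_F^2\ge n^2\lambda^2/(4k)$.
\end{proof}

Eigenvalue bounds of the following kind are classical in interpolation theory; see~\cite{NW}.

\begin{lemma}\label{lem:eig}
Let $\lambda$ be the least eigenvalue of the Gram matrix of the grid $\{0,a,\dots,(s-1)a\}^d$. If $a\le1$, then $\lambda\ge e^{-\pi^2d/(2a^2)}$. If $a^2s\le1$, then $\lambda\ge(ca^2s)^{sd}$.
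\end{lemma}
\begin{proof}
The matrix is a $d$-th tensor power, so assume $d=1$. For a unit vector $v\in\R^s$, let $P(z)=\sum_{j=0}^{s-1}v_jz^j$. Then $v^TGv=\int\gamma(\omega)|P(e^{ia\omega})|^2d\omega$. Restricting to $|\omega|\le\pi/a$ and using Parseval's identity gives $v^TGv\ge\frac{2\pi}a\gamma(\pi/a)$, which proves the first bound.

For the second, take $\omega_0\in[0,1/\sqrt s]$ and the nodes $z_j=e^{ia(\omega_0+j/\sqrt s)}$, $0\le j<s$. They satisfy $|z_j-z_l|\ge a|j-l|/(2\sqrt s)$. So the coefficient vector of the $j$th Lagrange polynomial has $\ell_1$ norm at most $(4\sqrt s/a)^{s-1}/(j!\,(s-1-j)!)$. These bounds sum to
\[
\frac{(8\sqrt s/a)^{s-1}}{(s-1)!}\le\Big(\frac{8e}{a\sqrt s}\Big)^{s-1}=:\Gamma.
\]
Interpolating $P$ gives $\sum_j|P(z_j)|^2\ge\Gamma^{-2}$. Integrating over $\omega_0$ gives $\int_0^{\sqrt s}|P(e^{ia\omega})|^2d\omega\ge\Gamma^{-2}/\sqrt s$. Hence $v^TGv\ge\gamma(\sqrt s)\,\Gamma^{-2}/\sqrt s\ge(ca^2s)^s$.
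\end{proof}

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $r>0$. For all $\eps\le\eps_0(d)$ and $1\le\M\le\eps^{-r}$,
\[
c_d\,T(d,\M,\eps)\ \le\ m^*(d,\M,\eps)\ \le\ 2t^*(d,\M,\eps)\ \le\ C_d(1+r)^2\,T(d,\M,\eps).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:explicit} together with Lemma~\ref{lem:small}. For the lower bound, a translate of the grid in Lemma~\ref{lem:eig} fits in $B$ whenever $(s-1)a\le\M/\sqrt d$. Since $T\to\infty$ uniformly in $\M$ as $\eps\to0$, by Lemma~\ref{lem:trace} it suffices to find such a grid with $s^d\ge cT$ and $\lambda^2/\eps^2\ge cT$.

\smallskip\noindent
\textbf{Case $\M\ge\eps^{-2/d}$:} Take $a=1$ and $s=\lceil\M/\sqrt d\rceil$. Then $s^d\ge c\eps^{-2}$ and $\lambda\ge c$.

\smallskip\noindent
\textbf{Case $\sqrt L\le\M<\eps^{-2/d}$:} With $Y=\eps^{-2}\M^{-d}>1$, take $a^{-2}=1+\ln Y/(2\pi^2d)$ and $s=\lceil\M/(a\sqrt d)\rceil$. Then $s^d\ge c\M^d\ln^{d/2}(2+Y)$. Also $\lambda^2\ge cY^{-1/2}$, so $\lambda^2/\eps^2\ge c\M^d\sqrt Y\ge cT$.

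\smallskip\noindent
\textbf{Case $\M<\sqrt L$:} With $X=L/\M^2$, take $s=\lfloor c_1L/\ln(2+X)\rfloor\le L$ and $a=\M/\sqrt{dsL}$. Then $sa\le\M/\sqrt d$ and $a^2s=1/(dX)\le1$. So $\lambda^2\ge\exp(-Cs\ln(2+X))\ge\eps$ if $c_1$ is small. Thus $s^d\ge cT$ and $\lambda^2/\eps^2\ge1/\eps\ge cT$.
\end{proof}

\section{Large Diameters and Relation to Nearly Orthogonal Vectors}
\label{sec:codes}

Let $A(N,\eps)$ be the least dimension containing at least $N$ unit vectors whose pairwise inner products lie in $[-\eps,\eps]$. Random vectors give $A(N,\eps)=O(\eps^{-2}\log N)$. In the other direction, Alon~\cite[Theorem 9.3]{Alon} shows that for $N^{-1/2}<\eps<1/2$, a real $N\times N$ matrix with unit diagonal and other entries in $[-\eps,\eps]$ has
\begin{equation}\label{eq:alon}
\operatorname{rank}=\Omega\Big(\frac{\log N}{\eps^2\log(1/\eps)}\Big).
\end{equation}
The lower bound of~\cite{CP} extracts such vectors from an embedding. We prove a converse: any such family of vectors yields an embedding. The tool is an exact lifting that is also Lipschitz into $\ell_1$, obtained from a windowed Fourier expansion as in~\cite{DGM}.

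\begin{theorem}\label{thm:codes}
For $\eps\le\eps_0(d)$ and $\M\ge\eps^{-3}$,
\[
A\big((\eps\M)^d,\,10\eps\big)\ \le\ m^*(d,\M,\eps)\ \le\ A\big(C_d(\M/\eps)^d,\,c_d\eps\big).
\]
\end{theorem}
\begin{proof}
\textbf{Lower bound:} A grid of spacing $\sqrt{2L}$ has $N\ge(\eps\M)^d\ge1/\eps$ points in $B$. On these points, $K_h$ is within $2\eps$ of the identity in each entry. Let $J=I-\frac1N\mathbf1\mathbf1^T$. After subtracting their mean, the images have Gram matrix $JK_hJ$, which is within $8\eps+1/N\le9\eps$ of the identity in each entry. Normalizing them gives inner products at most $9\eps/(1-9\eps)\le10\eps$ in absolute value.

\smallskip\noindent
\textbf{Upper bound:} For $\ell,n\in\Z^d$, define
\[
a_{\ell,n}(x)=2^{-d/2}\int\sqrt{\gamma_\ell(\omega)}\,e^{i\ip\omega{x-\pi n}}d\omega.
\]
Parseval's identity on each cube $\ell+[-1,1]^d$ gives
\[
\|a(x)-a(y)\|_2^2=\int\gamma(\omega)\,|e^{i\ip\omega x}-e^{i\ip\omega y}|^2d\omega=D_K(x,y)^2.
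\]
Since $\sqrt\psi$ is smooth, the argument for (\ref{eq:decay}) gives
\[
|a_{\ell,n}(x)|+\|\nabla a_{\ell,n}(x)\|\le Ce^{-\|\ell\|^2/8}(1+\|x-\pi n\|)^{-d-1}.
\]
Thus $a$ is bounded and Lipschitz as a map into $\ell_1$, and (\ref{eq:linear}) yields $\|a(x)-a(y)\|_1\le CD_K(x,y)$. By the same estimate, for $x,y\in B$ the indices with $\|\ell\|>1/\eps$ or $\|n\|>\M$ contribute at most $C\eps^3D_K(x,y)$ to this norm. Discard them, and let $b(x)\in\R^N$ list the real and imaginary parts of the remaining coordinates. Then $N\le C(\M/\eps)^d$.

Given unit vectors $v_1,\dots,v_N$ with pairwise inner products in $[-c\eps,c\eps]$, set $h(x)=\sum_jb_j(x)v_j$. Then
\[
\big|\,\|h(x)-h(y)\|^2-\|b(x)-b(y)\|_2^2\,\big|\le c\eps\,\|b(x)-b(y)\|_1^2\le\tfrac\eps2D_K(x,y)^2
\]
for small $c$. As $\|b(x)-b(y)\|_2^2=(1-O(\eps^6))D_K(x,y)^2$, the map $h$ is an $\eps$-embedding.
\end{proof}

\section{Lower Bounds for High Dimensions}
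\label{sec:high}

All constants in this section are absolute, and we only use a ball of diameter $1$. Such a ball has no pair of points with a small kernel value, so the argument of~\cite{CP} does not apply.

\paragraph{Fourier maps.}
We build two Gaussian distributions that have the same projection along every frequency, but that $K$ tells apart. Distinct Gaussians with the same projections exist whenever $t<d(d+1)/2$; see~\cite{FMR}. We need a quantitative version, where both lie essentially inside the unit ball and their variances in one direction differ by about $\sqrt{d/t}$.

\begin{lemma}\label{lem:twins}
Let $\omega_1,\dots,\omega_t\in\R^d$ with $d\le t\le d^2/6$, let $c_0>0$, and put $\eta=c_0\sqrt{d/(3t)}$. There are a unit vector $v$ and matrices $\Sigma_1,\Sigma_2\succeq0$ with $\omega_j^T\Sigma_1\omega_j=\omega_j^T\Sigma_2\omega_j$ for all $j$, and
\[
\tr\Sigma_i\le2c_0,\qquad\|\Sigma_i\|_{\mathrm{op}}\le2\eta,\qquad v^T(\Sigma_2-\Sigma_1)v\ge\eta/2.
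\]
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection, in the Frobenius inner product, onto the span of the $\omega_j\omega_j^T$. For a uniform unit vector $v$ and a symmetric $A$,
\[
\E(v^TAv)^2=\frac{2\|A\|_F^2+(\tr A)^2}{d(d+2)}.
\]
Summing over an orthonormal basis of the span gives $\E\|P(vv^T)\|_F^2\le(2t+\|P(I)\|_F^2)/d^2\le3t/d^2$. Fix $v$ so that $Q=P(vv^T)$ has $\|Q\|_F^2\le3t/d^2\le1/2$. By the definition of $P$, we have $\omega_j^TQ\omega_j=\ip{\omega_j}v^2$ and $v^TQv=\|Q\|_F^2$.

Split $Q=Q_+-Q_-$ into its positive and negative parts, and set
\[
\Sigma_1=\eta Q_+,\qquad\Sigma_2=\eta(Q_-+vv^T).
\]
Then $\Sigma_2-\Sigma_1=\eta(vv^T-Q)$, which gives the claims about $\omega_j$ and $v$. The other two follow from $\|Q_\pm\|_{\mathrm{op}}\le1$, $\tr Q_\pm\le\sqrt d\,\|Q\|_F\le c_0/\eta$ and $\eta\le c_0$.
\end{proof}

\begin{theorem}\label{thm:high}
For all $d\ge1$, $\M\ge1$ and $\eps\le1/3$, we have $t^*\ge c\min\{d/\eps^2,d^2\}$. Hence, by (\ref{eq:DD}), $t^*=\Theta(d/\eps^2)$ when $\M=O(1)$ and $d\ge1/\eps^2$.
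\end{theorem}
\begin{proof}
Take a Fourier map that is an $\eps$-embedding. Let $F(\Delta)=\sum_jp_j(1-\cos\ip{\omega_j}\Delta)$ and $G=F-(1-K)$. On the unit ball $|G|\le\eps$, and so $F\le1$. The function $\sqrt F$ is subadditive, by the triangle inequality in $\R^{2t}$. So for $\|\Delta\|>1$ we have $F(\Delta)\le\lceil\|\Delta\|\rceil^2$, and $|G(\Delta)|\le4\|\Delta\|^2$.

A unit vector orthogonal to all frequencies would have $|G|=1-e^{-1/2}>1/3$, so $t\ge d$. We may assume $t\le d^2/6$. Apply Lemma~\ref{lem:twins} with a small constant $c_0\le1/32$; the constants $C$ below do not depend on $c_0$. Let $Z_i\sim\mathcal N(0,\Sigma_i)$ and $z\in\{0,v/2\}$. For each $j$, the variables $\ip{\omega_j}{Z_1}$ and $\ip{\omega_j}{Z_2}$ have the same law. Hence
\begin{equation}\label{eq:same}
\E F(z+Z_1)=\E F(z+Z_2).
\end{equation}
Since $\E\|Z_i\|\le1/4$, Gaussian concentration gives $\Pr[\|Z_i\|>1/2]\le e^{-1/(64\eta)}$. By Cauchy--Schwarz,
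\[
\E|G(z+Z_i)|\le\eps+Ce^{-1/(128\eta)}\le\eps+C\eta^2.
\]
Together with (\ref{eq:same}), this shows that the numbers
\[
g_i(z)=\E K(z+Z_i)=\det(I+\Sigma_i)^{-1/2}\exp\big(-\tfrac12z^T(I+\Sigma_i)^{-1}z\big)
\]
satisfy $|g_1(z)-g_2(z)|\le2\eps+C\eta^2$. They all lie in $[1/2,1]$, so $|\ln g_1(z)-\ln g_2(z)|\le4\eps+C\eta^2$.

The determinant cancels in $\ln g_i(0)-\ln g_i(v/2)=\frac18v^T(I+\Sigma_i)^{-1}v$. Using $I-\Sigma\preceq(I+\Sigma)^{-1}\preceq I-\Sigma+\Sigma^2$, we obtain
\[
\eta/2-4\eta^2\le v^T(I+\Sigma_1)^{-1}v-v^T(I+\Sigma_2)^{-1}v\le64\eps+C\eta^2.
\]
As $\eta\le c_0$, a small enough $c_0$ forces $\eta\le256\eps$. This says $t\ge cd/\eps^2$.
\end{proof}

\paragraph{Arbitrary maps.}
For general maps we create nearly orthogonal vectors by taking finite differences, which remove the low degree terms of the kernel.

\begin{theorem}\label{thm:any}
For $\eps\le\eps_0$, $d\ge1/\eps$ and $\M\ge1$, we have $m^*\ge(d/\eps^2)\exp(-C\sqrt{L\ln L})$.
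\end{theorem}
\begin{proof}
Let $h$ attain $m^*$. For $\|x\|,\|y\|\le1/2$, the kernel $G(x,y)=e^{(\|x\|^2+\|y\|^2)/2}K_h(x,y)$ is within $2\eps$ of $e^{\ip xy}$. Let $k=\lceil\sqrt{L/\ln L}\,\rceil$ and $a_j=(-1)^{k-j}\binom kj$. For unit vectors $u,v$, put
\[
S(u,v)=\sum_{i,j=0}^ka_ia_j\,G\Big(\frac{iu}{2k},\frac{jv}{2k}\Big).
\]
By (\ref{eq:Kh}), $S$ has rank at most $m^*+2$. It is within $2\cdot4^k\eps$ of $f(\ip uv)$, where $f(\tau)=\sum_{l\ge0}b_l^2\tau^l/l!$ and $b_l=\sum_ja_j(j/2k)^l$. Now $b_l=0$ for $l<k$, and $b_k=k!/(2k)^k$. Hence $|f(\tau)|\le|\tau|^kf(1)$ on $[-1,1]$, and $f(1)\ge(4ek)^{-k}$.

Let $\tau=\eps^{1/k}$. Random sign vectors give $N=\lfloor e^{\tau^2d/4}\rfloor$ unit vectors with pairwise inner products in $[-\tau,\tau]$. Let $\eps_1=2\eps(16ek)^k=\eps\exp(O(\sqrt{L\ln L}))$. On these vectors, $S/f(1)$ has diagonal entries at least $1-\eps_1$, and its other entries are at most $\eps+\eps_1$ in absolute value. Divide each row by its diagonal entry. For small $\eps$ the other entries are then bounded by $3\eps_1$, and $N^{-1/2}<3\eps_1<1/2$ because $d\ge1/\eps$. So (\ref{eq:alon}) gives $m^*+2\ge c\tau^2d/(\eps_1^2L)$. Since $\tau^2\ge\exp(-2\sqrt{L\ln L})$, the claim follows.
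\end{proof}

\section{Discussion}

Whether random frequencies are optimal depends on the dimension. For fixed $d$ and $\eps^{-2/d}\le\M\le\eps^{-r}$ they use $\Theta(\log(1/\eps))$ times more features than necessary, by (\ref{eq:DD}) and Theorems~\ref{thm:random} and~\ref{thm:main}. For $d\ge1/\eps^2$ and constant $\M$, no Fourier map improves on them by more than a constant factor.

\paragraph{Remark on unbounded diameter.}
We do not close the gap when $\M\to\infty$ with $\eps$ fixed, but Theorem~\ref{thm:codes} identifies it. With $\alpha(\eps)=\liminf_{N\to\infty}A(N,\eps)/\ln N$, it gives
\[
\alpha(10\eps)\le\liminf_{\M\to\infty}\frac{m^*(d,\M,\eps)}{d\ln\M}\le\alpha(c_d\eps).
\]
As far as we know, the best bounds are still $c/(\eps^2L)\le\alpha(\eps)\le C/\eps^2$. So improving the order of either bound for the Gaussian kernel in this limit, even for $d=1$, is equivalent to improving the corresponding bound for nearly orthogonal vectors.

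\paragraph{Remark on growing dimension.}
The constant in Theorem~\ref{thm:explicit} grows at least exponentially with $d$, so we improve on (\ref{eq:DD}) only in low dimensions. We leave open the exact order when $d$ and $\M$ both grow, and whether the factor $\exp(-C\sqrt{L\ln L})$ in Theorem~\ref{thm:any} can be removed.

\end{document}
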